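# The exact class of parameter spaces for the metric characterization of well-posedness of strong vector quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For finite-dimensional parameter spaces and continuous data, Li and Wang characterized the generalized well-posedness of parametric strong vector quasi-equilibrium problems by the Kuratowski measure of the approximate solution sets. We determine how far the assumption on the parameters can be weakened. The decision space is complete metric, the parameter space is Tychonoff, and the data satisfy closedness and lower semicontinuity conditions weaker than theirs. The characterization holds for all such data if and only if every cs-finite family in the parameter space is locally finite. For compact parameter spaces this means sequential compactness. For the unit ball of a Banach space with the weak topology it means that the space contains no copy of $\ell^1$. For these balls, and for all metric parameter spaces, the limiting Kuratowski measure is moreover equal to the supremum of the measures of the approximating sequences. Applications to quasi-variational inequalities and quasi-optimization problems are given.

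**Mathematics subject classification:** 49K40; 90C31; 54D55; 46B20.

**Keywords:** strong vector quasi-equilibrium problem, well-posedness, measure of noncompactness, Tanaka space, weak topology

## 1 Introduction

Equilibrium problems in the sense of Blum and Oettli [1] provide a common form for optimization problems and variational inequalities. Such a problem is well-posed in the generalized sense when it is solvable and every sequence of approximate solutions clusters at a solution. Furi and Vignoli [2] expressed this property for minimization through the Kuratowski measure of noncompactness. Zolezzi [3] studied well-posedness under perturbations of a parameter, and Fang et al. [4] obtained metric characterizations for parametric equilibrium problems.

Li and Wang [5] treated strong vector quasi-equilibrium problems, whose ordering cones may have empty interior. Their main result [5, Theorem 3.4] assumes finite-dimensional parameter spaces $\Lambda$ and $P$, continuous closed-valued constraint and cone mappings, and a continuous vector function. It states that generalized well-posedness holds exactly when the approximate solution sets are nonempty and their Kuratowski measure tends to zero. Related work covers relaxed semicontinuity [6], quasi-variational inclusions [7], systems [8], moving cones [9] and bilevel problems [10]. We know of no result that identifies the parameter spaces for which the characterization is true.

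The passage to arbitrary metric parameter spaces is elementary, and sufficiency of the condition is Kuratowski's classical intersection argument. The real question is necessity when the parameters converge weakly or pointwise. Well-posedness is then a statement about sequences, whereas the metric condition concerns whole neighborhoods.

In this article, we answer that question for Tychonoff parameter spaces and complete metric decision spaces.

1. The characterization holds for all data satisfying (H1) and (H2) below if and only if every cs-finite family in $\Lambda\times P$ is locally finite (Theorem 3.2). This contains [5, Theorem 3.4]. When $\Lambda$ is first countable, the condition is necessary even under the continuity assumptions of [5].
2. For bisequential parameter spaces, which include all metric spaces, the equivalence is the zero case of an exact formula. For Tanaka parameter spaces and separable decision spaces, a two-sided local estimate holds with the optimal constant $2$ (Theorem 3.3).
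3. For symmetric convex parameter sets in Banach spaces with the weak topology, both the characterization and the formula hold exactly when the sets are weakly locally bounded and contain no $\ell^1$-sequence (Theorem 3.4).

Theorem 3.1 settles the same question for the continuity characterization [5, Theorem 3.1].

Our condition on $\Lambda\times P$ is a variant of one introduced by Tanaka [11] in the study of products of sequential spaces; see also Mynard [12]. The exact formula is a parametric counterpart of the theorem of Chen and Cheng [13] that the Kuratowski measure of a bounded set is attained on a countable subset. The relation between $\ell^1$ and sequential properties of weak balls is due to Schlüchtermann and Wheeler [14] and was extended by Gabriyelyan et al. [15]. Our argument for sets containing an $\ell^1$-sequence uses the same vectors as [15, Proposition 4.1].

## 2 Preliminaries

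Throughout, $\Lambda$ and $P$ are nonempty Tychonoff spaces. We put $Q=\Lambda\times P$ and write $q=(\lambda,p)$. By *data* we mean:

- a nonempty complete metric space $(X,d)$ and a Hausdorff topological vector space $Y$;
- mappings $K:\Lambda\times X\to2^X$ and $f:P\times X\times X\to Y$;
- a mapping $C:\Lambda\times X\to2^Y$ whose values are nonempty closed convex cones;
- a continuous mapping $e:X\to Y$ with $e(x)\in C(\lambda,x)$ for all $(\lambda,x)$.

For $\varepsilon\ge0$ and $A\subseteq Q$, set
$$\Pi(q,\varepsilon)=\{x\in X: x\in K(\lambda,x),\ f(p,x,y)+\varepsilon e(x)\in C(\lambda,x)\ \ \forall y\in K(\lambda,x)\},$$
$$S(q)=\Pi(q,0),\qquad \Omega(A,\varepsilon)=\bigcup_{q\in A}\Pi(q,\varepsilon).$$
These sets increase with $\varepsilon$. The family of problems of finding a point of $S(q)$ is denoted by (PSVQEP). Thus $\Pi$ is upper semicontinuous (u.s.c.) at $(q,0)$ exactly when every open $V\supseteq S(q)$ contains $\Omega(U,\varepsilon)$ for some neighborhood $U$ of $q$ and some $\varepsilon>0$.

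**Definition 2.1** [5]. A sequence $\{x_n\}$ is *approximating for $q$* if $x_n\in\Pi(q_n,\varepsilon_n)$ for some $q_n\to q$ and $\varepsilon_n\to0$. (PSVQEP) is *well-posed in the generalized sense at $q$* if $S(q)\ne\emptyset$ and every approximating sequence for $q$ has a subsequence converging to a point of $S(q)$. If no parameter is named, this is required at every $q$.

**Definition 2.2.** A set $A\subseteq X$ is *$(n,r)$-divisible* if it is a union of $n$ sets of diameter at most $r$. Its *Kuratowski measure* is
$$\mu(A)=\inf\{r>0: A\text{ is }(n,r)\text{-divisible for some }n\}\in[0,\infty].$$

The measure $\mu$ is monotone, vanishes on finite sets, and satisfies $\mu(A\cup B)=\max\{\mu(A),\mu(B)\}$.

**Definition 2.3.** A family $(A_i)_{i\in I}$ of subsets of a space is *cs-finite* if there is no convergent sequence $q_n\in A_{i_n}$ with pairwise distinct indices $i_n$. The space has *property (L)* if every cs-finite family in it is locally finite.

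**Definition 2.4** [11,12,16]. A topological space is

(i) a *Tanaka space* if, for every decreasing sequence of sets $B_n$ with $\bigcap_n\overline{B_n}\neq\emptyset$, there is a convergent sequence $q_n\in B_n$;

(ii) *strongly Fréchet at $q$* if, for every decreasing sequence of sets $B_n$ with $q\in\bigcap_n\overline{B_n}$, there are $q_n\in B_n$ with $q_n\to q$;

(iii) *bisequential* if every ultrafilter converging to a point $q$ contains a decreasing sequence of sets $A_n$ such that each neighborhood of $q$ contains some $A_n$;

(iv) *sequential* if all its sequentially closed subsets are closed.

First countable spaces have all four properties, and subspaces of bisequential spaces are bisequential.

A decreasing sequence $(B_n)$ is cs-finite exactly when there is no convergent sequence $q_n\in B_n$. It is locally finite exactly when $\bigcap_n\overline{B_n}=\emptyset$. Hence (L) implies the Tanaka property.

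An *$\ell^1$-sequence* in a Banach space is a sequence equivalent to the unit vector basis of $\ell^1$. We shall use the following known results.

**Lemma 2.1.**

(i) [17] A graph is $n$-colorable if all its finite subgraphs are. In particular, a set that is not $(n,r)$-divisible has a finite subset that is not $(n,r)$-divisible (join two points when their distance exceeds $r$).

(ii) [18] Every bounded sequence in a Banach space has a subsequence that is weakly Cauchy or is an $\ell^1$-sequence.

(iii) [19] Let $M$ be a compact metric space and $A\subseteq C(M)$ be bounded. If every sequence in $A$ has a pointwise convergent subsequence, then the closure of $A$ in $\mathbb R^M$ is a compact set of Baire-one functions.

(iv) [20] Every separable, pointwise compact set of Baire-one functions on a Polish space is bisequential.

The next lemma is the main topological step.

**Lemma 2.2.** *Let $Q$ have property (L). Let $A_{i,n}\subseteq Q$ ($i\in I$, $n\in\mathbb N$) be decreasing in $n$. Assume that there is no convergent sequence $q_n\in A_{i_n,n}$ with pairwise distinct $i_n$. Then each $q\in Q$ has a neighborhood which, for some $n$, meets $A_{i,n}$ for only finitely many $i$.*

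**Proof.** By monotonicity and passage to a subsequence, the assumption also excludes convergent sequences $q_k\in A_{i_k,n_k}$ with distinct $i_k$ and $n_k\to\infty$.

Put $D_i=\bigcap_n\overline{A_{i,n}}$. We claim that $(D_i)$ is cs-finite. Suppose that $q_n\in D_{i_n}$ converges to $q'$ and that the $i_n$ are distinct. The family $(A_{i_n,n})_{n\in\mathbb N}$ is cs-finite, hence locally finite. So an open neighborhood of $q'$ misses $\overline{A_{i_n,n}}$ for all large $n$. This contradicts $q_n\to q'$ and proves the claim.

By (L) and regularity, there are a closed neighborhood $W$ of $q$ and a finite set $I_0$ such that $W\cap D_i=\emptyset$ for $i\notin I_0$. Define
$$B_n=W\cap\bigcup_{i\notin I_0}A_{i,n}.$$
Suppose that $q_n\in B_n$ converges, and choose $i_n\notin I_0$ with $q_n\in A_{i_n,n}$. If an index $i$ occurs infinitely often, the limit belongs to $W\cap D_i$, which is empty. Otherwise a subsequence has distinct indices, which is excluded.

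Thus the decreasing sequence $(B_n)$ is cs-finite, and therefore locally finite. Some neighborhood $U\subseteq W$ of $q$ misses some $B_n$. It meets $A_{i,n}$ only for $i\in I_0$. ∎

**Lemma 2.3.**

(i) *In a Tanaka space, every countable cs-finite family is locally finite. A Tanaka space has property (L) if no measurable cardinal is less than or equal to its cardinality.*

(ii) *A space has property (L) if it is strongly Fréchet at every point, or if every point has a sequentially compact neighborhood.*

(iii) *If $\Lambda$ is first countable and $P$ has property (L), then $\Lambda\times P$ has property (L).*

**Proof.** (i) Let $(A_i)_{i\in I}$ be a cs-finite family of nonempty sets that is not locally finite at $q$. There is a free ultrafilter $\mathcal U$ on $I$ containing $\{i:A_i\cap U\ne\emptyset\}$ for every neighborhood $U$ of $q$.

Each point lies in only finitely many $A_i$. So, in either case of the statement, no measurable cardinal is at most $|I|$. Hence $\mathcal U$ contains a decreasing sequence $(I_n)$ with empty intersection.

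The point $q$ lies in the closure of each set $\bigcup_{i\in I_n}A_i$. The Tanaka property gives a convergent sequence $q_n\in A_{i_n}$ with $i_n\in I_n$. No index occurs infinitely often, which contradicts cs-finiteness.

(ii) A sequentially compact set meets only finitely many members of a cs-finite family. This gives the second assertion.

For the first, let $(A_i)$ be cs-finite, fix $q$, and put $I_0=\{i:q\in\overline{A_i}\}$. If $I_0$ contained distinct indices $i_1,i_2,\dots$, the strong Fréchet property applied to $\bigcup_{k\ge n}A_{i_k}$ would contradict cs-finiteness. So $I_0$ is finite.

If the family were not locally finite at $q$, some sequence in $\bigcup_{i\notin I_0}A_i$ would converge to $q$. No index could occur infinitely often along it, which is again a contradiction.

(iii) Let $(A_i)$ be cs-finite in $\Lambda\times P$. Fix $(\lambda,p)$ and a decreasing neighborhood base $(U_n)$ at $\lambda$. The projections $A_{i,n}$ of $A_i\cap(U_n\times P)$ to $P$ satisfy the assumption of Lemma 2.2, applied in $P$. Hence there are $n$ and a neighborhood $V$ of $p$ such that $U_n\times V$ meets only finitely many $A_i$. ∎

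## 3 Well-posedness for (PSVQEP)

We replace the continuity assumptions of [5] by the following two.

**(H1)** The set $\{(\lambda,x):x\in K(\lambda,x)\}$ is closed, and $K$ is lower semicontinuous (l.s.c.) at each of its points.

**(H2)** The set $\{(\lambda,p,x,y,\varepsilon):f(p,x,y)+\varepsilon e(x)\in C(\lambda,x)\}$ is closed in $Q\times X\times X\times\mathbb R_+$.

A closed-valued u.s.c. mapping into a regular space has closed graph. Hence the assumptions of [5, Theorem 3.4] imply (H1) and (H2).

We say that the data are *of scalar type* if

- $Y=\mathbb R$, $C\equiv\mathbb R_+$ and $e\equiv1$;
- $f(p,x,y)=\varphi(p,y)-\varphi(p,x)$ with $\varphi$ continuous;
- $K$ is l.s.c. with nonempty values and closed graph.

Such data satisfy (H1) and (H2).

### 3.1 Continuity characterization

The following construction supplies the counterexamples needed for necessity.

**Lemma 3.1.** *Let $F_j\subseteq Q$ and $w_j\in[0,1)$ for $j\in J$. There are data for which $X$ contains $\{o\}\cup J$ as a set of isolated points at mutual distance $1$, and*
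$$\Pi(q,\varepsilon)=\{o\}\cup\{j\in J:q\in F_j,\ w_j\le\varepsilon\}\qquad(0\le\varepsilon<1).\tag{3.1}$$
*If all $F_j$ are closed, the data can be taken of scalar type. If in addition $\Lambda$ is a singleton, $K$ is locally constant.*

**Proof.** Let $T_j$ consist of a symbol $(j,*)$ and all pairs $(j,b)$ with $b\in Q\setminus F_j$. To each $\tau\in T_j$ we assign functions $u_\tau:\Lambda\to[0,1]$ and $v_\tau:P\to[0,1]$.

For $\tau=(j,*)$, take $u_\tau\equiv1$ and $v_\tau\equiv w_j$. For $\tau=(j,b)$ with $b=(\lambda_b,p_b)$, require
$$u_\tau(\lambda_b)=v_\tau(p_b)=1,\qquad u_\tau(\lambda)v_\tau(p)=0\quad\text{for }(\lambda,p)\in F_j.$$
The indicator functions of $\lambda_b$ and $p_b$ always satisfy this. If $F_j$ is closed, complete regularity allows us to choose continuous functions instead.

Let $X$ be the disjoint union of the following pieces: $\{o\}$, the singletons $\{j\}$, and the segments $\{\tau\}\times[0,1]$ for $\tau\in\bigcup_jT_j$. Use the ordinary distance on each segment and distance $1$ between points of different pieces. Then $X$ is complete and each piece is open and closed.

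Put $\varphi(p,o)=\varphi(p,j)=0$ and $\varphi(p,(\tau,t))=-t\,v_\tau(p)$. Define
$$K(\lambda,j)=\{j\}\cup\{(\tau,u_\tau(\lambda)):\tau\in T_j\},\qquad K(\lambda,x)=\{o\}\quad(x\notin J).$$
Take $Y,C,e$ as for scalar type, and $f(p,x,y)=\varphi(p,y)-\varphi(p,x)$.

The fixed points of $K(\lambda,\cdot)$ are $o$ and the points of $J$, and $o$ is always a solution. Moreover, $j\in\Pi(q,\varepsilon)$ exactly when
$$\sup_{\tau\in T_j}u_\tau(\lambda)v_\tau(p)\le\varepsilon.$$
This supremum equals $w_j$ on $F_j$ and $1$ elsewhere, which proves (3.1).

When all $u_\tau,v_\tau$ are continuous, the continuity of $\varphi$ and the lower semicontinuity and closedness of $K$ can be checked on each piece, where they are immediate. If $\Lambda$ is a singleton, $K$ is constant on each piece. ∎

**Lemma 3.2.** *Let $(B_n)$ be decreasing and $q_0\in\bigcap_n\overline{B_n}$. There are data of scalar type, obtained from Lemma 3.1, such that*

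(i) *$\mu(\Omega(U,\varepsilon))\ge1$ for every neighborhood $U$ of $q_0$ and every $\varepsilon>0$, and $\Pi$ is not u.s.c. at $(q_0,0)$;*

(ii) *(PSVQEP) is well-posed in the generalized sense at each point that is not the limit of a sequence $q_n\in B_n$.*

**Proof.** Apply Lemma 3.1 with
$$J=\{(n,a):a\in B_n\},\qquad F_{(n,a)}=\{a\},\qquad w_{(n,a)}=\frac1{n+1}.$$
Then $S(q)=\{o\}$ for all $q$. Since $U$ meets every $B_n$, the set $\Omega(U,\varepsilon)$ contains infinitely many points of $J$. This gives (i).

Suppose that an approximating sequence for $q$ has infinitely many terms different from $o$. By (3.1), these terms have the form $(n_k,q_k)$ with $q_k\in B_{n_k}$, $q_k\to q$ and $n_k\to\infty$. After passing to a subsequence, $q_k\in B_k$ for all $k$. At the points described in (ii), therefore, every approximating sequence is eventually equal to $o$. ∎

**Theorem 3.1.** *The following statements are equivalent.*

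(a) *$Q$ is a sequential Tanaka space.*

(b) *For all data, (PSVQEP) is well-posed in the generalized sense if and only if, for every $q$, the set $S(q)$ is nonempty and compact and $\Pi$ is u.s.c. at $(q,0)$.*

**Proof.** We first note a fact valid for any $Q$. If $S(q)$ is nonempty and compact and $\Pi$ is u.s.c. at $(q,0)$, then $d(x_n,S(q))\to0$ for every approximating sequence for $q$. Hence generalized well-posedness holds at $q$.

(a)⇒(b). Assume generalized well-posedness. Every sequence in $S(q)$ is approximating for $q$, so $S(q)$ is compact.

Let $V\supseteq S(q)$ be open, and put $N=\{q':S(q')\not\subseteq V\}$. If $q_n\in N$ and $q_n\to q'$, then points $x_n\in S(q_n)\setminus V$ cluster in $S(q')\setminus V$. Thus $N$ is sequentially closed, hence closed.

Choose a closed neighborhood $W$ of $q$ disjoint from $N$, and put
$$B_n=\{q'\in W:\Pi(q',1/n)\not\subseteq V\}.$$
By the same argument, a convergent sequence $q_n\in B_n$ would have its limit in $W\cap N$, which is empty. Since $Q$ is a Tanaka space, some neighborhood $U\subseteq W$ of $q$ misses some $B_n$. Then $\Omega(U,1/n)\subseteq V$.

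(b)⇒(a). If $Q$ is not a Tanaka space, Lemma 3.2 contradicts (b).

If $A\subseteq Q$ is sequentially closed but not closed, apply Lemma 3.1 with $J=\{j\}$, $F_j=A$ and $w_j=0$. The resulting family is well-posed in the generalized sense, because $A$ is sequentially closed. However, $\Pi$ is not u.s.c. at $(q,0)$ for $q\in\overline A\setminus A$. ∎

### 3.2 Metric characterization

Define
$$\omega(q)=\inf\{\mu(\Omega(U,\varepsilon)):U\text{ a neighborhood of }q,\ \varepsilon>0\}.$$
We consider the condition
$$\Omega(U,\varepsilon)\ne\emptyset\ \text{ for all neighborhoods }U\text{ of }q\text{ and all }\varepsilon>0,\qquad\omega(q)=0.\tag{3.2}$$
For metric $\Lambda$ and $P$, this is condition (3.15) of [5]. We say that *the metric characterization holds* for given data if generalized well-posedness of (PSVQEP) is equivalent to the validity of (3.2) at every $q$.

**Lemma 3.3.** *Assume (H1) and (H2). Then (3.2) holds at $q$ if and only if $S(q)$ is nonempty and compact and $\Pi$ is u.s.c. at $(q,0)$. In that case (PSVQEP) is well-posed in the generalized sense at $q$.*

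**Proof.** We first show that
$$S(q)=\bigcap_{U,\ \varepsilon>0}\overline{\Omega(U,\varepsilon)}.\tag{3.3}$$
One inclusion is clear. If $x$ belongs to the right side, there is a net $(q_\alpha,\varepsilon_\alpha,x_\alpha)\to(q,0,x)$ with $x_\alpha\in\Pi(q_\alpha,\varepsilon_\alpha)$. By (H1), $x\in K(\lambda,x)$. For each $y\in K(\lambda,x)$, lower semicontinuity gives $y_\alpha\in K(\lambda_\alpha,x_\alpha)$ converging to $y$ along a subnet. Then (H2) yields $f(p,x,y)\in C(\lambda,x)$. This proves (3.3).

Assume (3.2). Let $D\subseteq X$ be a closed set meeting every $\Omega(U,\varepsilon)$, and take an ultrafilter containing all the sets $D\cap\Omega(U,\varepsilon)$. Since $\omega(q)=0$, it has members of arbitrarily small diameter. It therefore converges, and by (3.3) its limit lies in $D\cap S(q)$.

Taking $D=X$ shows that $S(q)\ne\emptyset$. Taking for $D$ the complement of an open set containing $S(q)$ proves upper semicontinuity. Also, $S(q)$ is closed and $\mu(S(q))\le\omega(q)=0$, so it is compact.

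Conversely, the open $r$-neighborhood of a compact set has measure at most $2r$. Upper semicontinuity therefore gives $\omega(q)\le 2r$ for every $r>0$, and (3.2) follows. The last assertion was noted in the proof of Theorem 3.1. ∎

We can now prove the main result.

**Theorem 3.2.** *The following statements are equivalent.*

(a) *$\Lambda\times P$ has property (L).*

(b) *The metric characterization holds for all data satisfying (H1) and (H2).*

(c) *The metric characterization holds for all data of scalar type.*

*If $\Lambda$ is first countable, they are also equivalent to the following.*

(d) *The metric characterization holds whenever $K$ and $C$ are continuous and closed-valued and $f$ is continuous.*

**Proof.** (a)⇒(b). Sufficiency of (3.2) is contained in Lemma 3.3. Assume generalized well-posedness. Then $\Omega(U,\varepsilon)\supseteq S(q)\ne\emptyset$ for every neighborhood $U$ of $q$.

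Fix $r>0$. Metric spaces are paracompact, so $X$ has a locally finite open cover $(V_i)_{i\in I}$ by sets of diameter at most $r$. Put
$$A_{i,n}=\{q'\in Q:\Pi(q',1/n)\cap V_i\ne\emptyset\}.$$
Suppose that $q_n\in A_{i_n,n}$ converges and that the $i_n$ are distinct. Points $x_n\in\Pi(q_n,1/n)\cap V_{i_n}$ then form an approximating sequence. By local finiteness it has no convergent subsequence, which is impossible.

Lemma 2.2 now gives, for each $q$, a neighborhood $U$ and an integer $n$ such that $\Omega(U,1/n)$ meets only finitely many $V_i$. Hence $\omega(q)\le r$. Since $r$ is arbitrary, (3.2) holds.

The implications (b)⇒(c) and (b)⇒(d) are immediate.

(c)⇒(a). Suppose that (L) fails. If $Q$ is not a Tanaka space, Lemma 3.2 contradicts (c). So let $Q$ be a Tanaka space, and let $(A_j)_{j\in J}$ be a cs-finite family that is not locally finite at $q_0$.

The closures $F_j=\overline{A_j}$ also form a cs-finite family. Indeed, for distinct $j_n$ the family $(A_{j_n})_n$ is locally finite by Lemma 2.3(i). Hence so is $(F_{j_n})_n$, and no sequence $q_n\in F_{j_n}$ can converge.

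Apply Lemma 3.1 to these sets with $w_j=0$. Let $\{x_n\}$ be approximating for $q$, with parameters $q_n\to q$. By (3.1) and cs-finiteness it takes only finitely many values, so it has a constant subsequence. If the constant is $o$, it is a solution. If it is $j$, then $q_n\in F_j$ along the subsequence, so $q\in F_j$ and $j\in S(q)$.

Thus (PSVQEP) is well-posed in the generalized sense. But for every neighborhood $U$ of $q_0$, the set $\Omega(U,\varepsilon)$ contains infinitely many points of $J$. Hence $\omega(q_0)\ge1$, contrary to (c).

(d)⇒(a). If $\Lambda$ is first countable and $Q$ lacks (L), then $P$ lacks (L) by Lemma 2.3(iii). Carry out the preceding construction with $\Lambda$ replaced by a singleton, and regard the resulting data as independent of $\lambda$. Now $K$ is locally constant and closed-valued, $C$ is constant, and $f$ is continuous. This contradicts (d). ∎

By Lemma 2.3(ii), the theorem applies to all metric spaces $\Lambda$ and $P$. In particular it contains [5, Theorem 3.4].

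**Corollary 3.1.** *Let $\Lambda$ and $P$ be compact. The metric characterization holds for all data satisfying (H1) and (H2) if and only if $\Lambda$ and $P$ are sequentially compact.*

**Proof.** A product of two sequentially compact spaces is sequentially compact, so it has (L). Conversely, suppose that $\{q_n\}\subseteq Q$ has no convergent subsequence. The family $(\{q_n\})_n$ is then cs-finite, and it is not locally finite at a cluster point of the sequence. ∎

Thus compactness of the parameter spaces is not a valid substitute for finite dimensionality. The characterization fails, for instance, when $P=\beta\mathbb N$.

**Remark 3.1.** Fix a single parameter $q_0$. Generalized well-posedness at $q_0$ is equivalent to (3.2) at $q_0$, for all data satisfying (H1) and (H2), if and only if $Q$ is strongly Fréchet at $q_0$.

Necessity follows from Lemma 3.2. For sufficiency, assume generalized well-posedness at $q_0$, so that $S(q_0)$ is nonempty and compact. Let $V\supseteq S(q_0)$ be open. No sequence chosen from the sets $B_n=\{q:\Pi(q,1/n)\not\subseteq V\}$ converges to $q_0$, so $q_0\notin\overline{B_n}$ for some $n$. Hence $\Pi$ is u.s.c. at $(q_0,0)$, and Lemma 3.3 applies.

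### 3.3 A formula for the limiting measure

To measure how badly approximating sequences can fail to be compact, put
$$\sigma(q)=\sup\{\mu(\{x_n:n\in\mathbb N\}):\{x_n\}\text{ is approximating for }q\},$$
with $\sup\emptyset=0$. Generalized well-posedness at $q$ implies $\sigma(q)=0$, since subsequences of approximating sequences are approximating. Neither (H1) nor (H2) is assumed in this subsection.

**Lemma 3.4.** *Let $q\in Q_0\subseteq Q$, where $Q_0$ is bisequential, and let $a\in(0,\infty]$. Assume that $\mu(\Omega(U\cap Q_0,\varepsilon))\ge a$ for all neighborhoods $U$ of $q$ and all $\varepsilon>0$. Then some approximating sequence for $q$ has measure at least $a$.*

**Proof.** For $A\subseteq Q_0$, put $\nu(A)=\inf_{\varepsilon>0}\mu(\Omega(A,\varepsilon))$. Then $\nu(A\cup A')=\max\{\nu(A),\nu(A')\}$.

Consider the sets $(U\cap Q_0)\setminus A$, where $U$ is a neighborhood of $q$ and $\nu(A)<a$. They are nonempty and form a filter base. An ultrafilter on $Q_0$ containing them converges to $q$, and $\nu\ge a$ on all its members. By bisequentiality, it contains a decreasing sequence $(A_n)$ such that every neighborhood of $q$ contains some $A_n$.

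Choose positive numbers $r_n<a$ increasing to $a$. The set $\Omega(A_n,1/n)$ is not $(n,r_n)$-divisible. By Lemma 2.1(i), it has a finite subset $G_n$ with the same property.

List the elements of $G_1,G_2,\dots$ consecutively. The resulting sequence is approximating for $q$. If its range were $(m,r)$-divisible with $r<a$, then $G_n$ would be $(n,r_n)$-divisible for large $n$. Its measure is therefore at least $a$. ∎

**Theorem 3.3.** *For arbitrary data, $\sigma(q)\le\omega(q)$ for every $q$. Moreover:*

(i) *If $Q$ is bisequential, then $\omega(q)=\sigma(q)$. If this value is positive, it is attained by an approximating sequence.*

(ii) *If $Q$ is a Tanaka space and $X$ is separable, then for every neighborhood $W$ of $q$,*
$$\omega(q)\le2\sup_{q'\in W}\sigma(q').$$

**Proof.** All but finitely many terms of an approximating sequence for $q$ lie in any given $\Omega(U,\varepsilon)$. Hence $\sigma(q)\le\omega(q)$. Statement (i) follows from Lemma 3.4 with $Q_0=Q$ and $a=\omega(q)$.

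For (ii), we may assume that $W$ is closed and $\omega(q)>0$. Let $0<2r<\omega(q)$, and let $\{z_k\}$ be dense in $X$. Put
$$B_n=\{q'\in W:\text{some }x\in\Pi(q',1/n)\text{ satisfies }d(x,z_k)>r\text{ for all }k\le n\}.$$
If a neighborhood $U\subseteq W$ of $q$ missed $B_n$, then $\Omega(U,1/n)$ would be $(n,2r)$-divisible. Hence $q\in\bigcap_n\overline{B_n}$, and there are $q_n\in B_n$ converging to some $q'\in W$.

The corresponding points $x_n$ are approximating for $q'$. By density, $\liminf_n d(x_n,z)\ge r$ for every $z\in X$. So any set containing $x_n$ for infinitely many $n$ has diameter at least $r$. It follows that $\sigma(q')\ge r$, which proves (ii). ∎

The constant $2$ cannot be lowered, even when the parameter space is compact and has property (L).

**Example 3.1.** Partition $\mathbb N$ into finite blocks of sizes $1,2,3,\dots$. Let $\mathcal A$ be a maximal almost disjoint family of infinite sets that meet each block at most once. Every infinite subset of $\mathbb N$ has infinite intersection with some member of $\mathcal A$.

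Give $\mathbb N\cup\mathcal A$ the Isbell–Mrówka topology: integers are isolated, and a basic neighborhood of $A\in\mathcal A$ consists of the point $A$ and a cofinite subset of $A$. Let $P$ be its one-point compactification, with added point $\infty$, and let $\Lambda$ be a singleton. A sequence of distinct integers has a subsequence converging to a member of $\mathcal A$. A sequence of distinct members of $\mathcal A$ converges to $\infty$. Thus $P$ is sequentially compact.

Let $X=\{o\}\cup\mathbb N$. Distinct integers in the same block have distance $2$, and all other distinct points have distance $1$. Take data of scalar type with $K\equiv X$, where $\varphi(p,x)=0$ if $x=o$ or $x=p\in\mathbb N$, and $\varphi(p,x)=1$ otherwise. Then
$$\Pi(p,\varepsilon)=\{o\}\cup(\{p\}\cap\mathbb N)\qquad(\varepsilon<1).$$

A neighborhood of $\infty$ omits a bounded number of points from each block. Hence $\omega(\infty)=2$.

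On the other hand, let $M$ be the set of integers occurring in a convergent sequence in $P$. If $M$ is infinite, it has infinite intersection with some $A\in\mathcal A$, and the limit is $A$. Then $M\setminus A$ is finite, since otherwise a second member of $\mathcal A$ would also be a limit. As $\{o\}\cup A$ has diameter $1$, we obtain $\sigma\le1$ everywhere.

### 3.4 Weakly convergent parameters

**Theorem 3.4.** *Let $\Lambda$ and $P$ be nonempty subsets of real Banach spaces $Z_1$ and $Z_2$, endowed with the weak topologies. Consider the following statements.*

(a) *Every point of $Q$ has a norm-bounded neighborhood in $Q$, and $Q$ contains no $\ell^1$-sequence of $Z=Z_1\times Z_2$.*

(b) *For all data, $\omega(q)=\sigma(q)$ at every $q$.*

(c) *The metric characterization holds for all data satisfying (H1) and (H2).*

*Then (a)⇒(b)⇒(c). If $\Lambda$ and $P$ are convex and symmetric about the origin, the three statements are equivalent.*

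**Proof.** (a)⇒(b). We may assume $a=\omega(q)>0$. Choose positive $r_n<a$ increasing to $a$, and a bounded neighborhood $W$ of $q$.

We first reduce to countably many parameters, adapting Kaplansky's proof that weak topologies have countable tightness. Let $B^*$ be the closed unit ball of $Z^*$ with the weak\* topology. For $\xi\in(B^*)^n$, put
$$U_n(\xi)=\{z\in W:|\xi_i(z-q)|<1/n,\ i=1,\dots,n\}.$$
This is a neighborhood of $q$. By Lemma 2.1(i), there is a finite set $G\subseteq U_n(\xi)$ such that $\Omega(G,1/n)$ is not $(n,r_n)$-divisible.

The set of all $\xi'$ with $G\subseteq U_n(\xi')$ is open in the compact space $(B^*)^n$. Hence there is a finite collection $\mathcal G_n$ of such sets $G$ such that every $U_n(\xi)$ contains a member of $\mathcal G_n$. Let $Q_0$ consist of $q$ and the points of all members of all $\mathcal G_n$. This set is countable and bounded.

A given neighborhood $U$ of $q$ contains a set $U_n(\xi)$ for every large $n$; to see this, pad a fixed finite list of functionals with zeros. So, for each $\varepsilon>0$, the set $\Omega(U\cap Q_0,\varepsilon)$ is not $(n,r_n)$-divisible for any large $n$. Thus
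$$\mu(\Omega(U\cap Q_0,\varepsilon))\ge a.$$

Let $M$ be the weak\* dual unit ball of the closed linear span of $Q_0$. It is compact and metrizable. We may regard $Q_0$ as a bounded subset of $C(M)$, and its weak topology is the topology of pointwise convergence on $M$.

By Lemma 2.1(ii), every sequence in $Q_0$ has a pointwise convergent subsequence. By Lemma 2.1(iii) and (iv), the pointwise closure of $Q_0$ is bisequential, and hence so is $Q_0$. Lemma 3.4 gives $\sigma(q)\ge a$, and the reverse inequality always holds.

(b)⇒(c). Generalized well-posedness gives $S(q)\ne\emptyset$ and $\omega(q)=\sigma(q)=0$. The converse is Lemma 3.3.

(c)⇒(a). Let $\Lambda$ and $P$ be convex and symmetric. By Theorem 3.2, $Q$ has (L). Weakly convergent sequences are bounded, so the sets $\{z\in Q:\|z\|\ge n\}$ form a cs-finite family. Its local finiteness gives every point a bounded neighborhood.

Suppose that $\{z_k\}\subseteq Q$ is an $\ell^1$-sequence, and put
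$$B_n=\{(z_k-z_m)/2:n\le k<m\}\subseteq Q.$$
Any finite list of functionals takes arbitrarily close values at two distinct terms of each tail of the bounded sequence $\{z_k\}$. Hence $0\in\bigcap_n\overline{B_n}$, and there is a weakly convergent sequence $q_n\in B_n$.

By the Schur property of $\ell^1$, this sequence converges in norm. However, for each $n$, the vectors $q_n$ and $q_{n'}$ have disjoint supports with respect to $\{z_k\}$ when $n'$ is large. Their distance is then bounded below by a positive constant independent of $n$. This is a contradiction. ∎

**Corollary 3.2.** *Consider the weak topologies and all data satisfying (H1) and (H2).*

(i) *If $\Lambda$ and $P$ are the closed unit balls of $Z_1$ and $Z_2$, the metric characterization holds for all such data if and only if neither space contains a copy of $\ell^1$.*

(ii) *If $\Lambda=Z_1$ and $P=Z_2$, it holds for all such data if and only if both spaces are finite dimensional.*

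**Proof.** By Lemma 2.1(ii), $Z_1\times Z_2$ contains $\ell^1$ exactly when one of its factors does. Weak neighborhoods in an infinite-dimensional space are unbounded. Both assertions now follow from Theorem 3.4. ∎

The failure for $\ell^1$ already occurs for a strongly monotone variational inequality.

**Example 3.2.** Let $\Lambda$ be a singleton, $P$ the closed unit ball of $\ell^1$ with its weak topology, and $X$ the closed unit ball of $\ell^2$ with its norm. Take $K\equiv X$, $Y=\mathbb R$, $C\equiv\mathbb R_+$, $e\equiv1$, and
$$f(p,x,y)=\langle x-p,\,y-x\rangle.$$
All these mappings are continuous, and $p\in S(p)$. Choosing $y=p$ shows that $\|x-p\|_2^2\le\varepsilon$ for $x\in\Pi(p,\varepsilon)$. By the Schur property, every approximating sequence for $p$ converges to the unique solution $p$.

Let $\{b_k\}$ be the unit vector basis. Each neighborhood of $0$ in $P$ contains infinitely many disjointly supported vectors $(b_k-b_m)/2$. Their mutual distances in $\ell^2$ equal $1$. Thus $\omega(0)\ge1$, although the family is well-posed.

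## 4 Applications

We finish with parametric forms of the two problems considered in [5, Section 4]. Let $E$ and $Y$ be real Banach spaces and $X\subseteq E$ a nonempty closed set. Fix a closed convex cone $C\subseteq Y$, possibly with empty interior, and a point $e\in C$. Let $K:\Lambda\times X\to2^X$ satisfy (H1). Since $C$ is weakly closed, (H2) holds whenever $f$ is continuous into the weak topology of $Y$.

### 4.1 Strong vector quasi-variational inequality problems

Given $G:P\times X\to L(E,Y)$, the problem (SVQVIP) asks for $x\in K(\lambda,x)$ such that
$$G(p,x)(y-x)\in C\qquad\forall y\in K(\lambda,x).$$
Its approximate solutions are those associated with $f(p,x,y)=G(p,x)(y-x)$.

**Theorem 4.1.** *Let $\Lambda\times P$ have property (L). Assume that $G$ is locally bounded in norm and continuous into the weak operator topology. Then (SVQVIP) is well-posed in the generalized sense if and only if (3.2) holds at every $q$.*

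**Proof.** Let $(p_\alpha,x_\alpha,y_\alpha)\to(p,x,y)$, and write
$$f(p_\alpha,x_\alpha,y_\alpha)=G(p_\alpha,x_\alpha)(y-x)+G(p_\alpha,x_\alpha)\big((y_\alpha-y)-(x_\alpha-x)\big).$$
The first term converges weakly to $f(p,x,y)$, and the second converges to zero in norm. Hence (H2) holds, and Theorem 3.2 applies. ∎

### 4.2 Strong vector quasi-optimization problems

Given $\varphi:P\times X\to Y$, the problem (SVQOP) asks for $x\in K(\lambda,x)$ such that
$$\varphi(p,y)-\varphi(p,x)\in C\qquad\forall y\in K(\lambda,x).$$
Here $f(p,x,y)=\varphi(p,y)-\varphi(p,x)$.

**Theorem 4.2.** *The following statements are equivalent.*

(a) *$\Lambda\times P$ has property (L).*

(b) *The metric characterization holds for every (SVQOP) as above in which $\varphi$ is continuous into the weak topology of $Y$.*

**Proof.** These problems satisfy (H1) and (H2), so (a) implies (b). Every complete metric space is isometric to a closed subset of a Banach space. Hence the problems in (b) include all those of scalar type, and Theorem 3.2 gives the converse. ∎

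## References

1. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math Student **63**, 123–145 (1994)
2. Furi, M, Vignoli, A: About well-posed optimization problems for functionals in metric spaces. J Optim Theory Appl **5**, 225–229 (1970)
3. Zolezzi, T: Extended well-posedness of optimization problems. J Optim Theory Appl **91**, 257–266 (1996)
4. Fang, YP, Hu, R, Huang, NJ: Well-posedness for equilibrium problems and for optimization problems with equilibrium constraints. Comput Math Appl **55**, 89–100 (2008)
5. Li, QY, Wang, SH: Well-posedness for parametric strong vector quasi-equilibrium problems with applications. Fixed Point Theory Appl **2011**, 62 (2011)
6. Anh, LQ, Khanh, PQ, Van, DTM, Yao, JC: Well-posedness for vector quasiequilibria. Taiwanese J Math **13**, 713–737 (2009)
7. Wang, SH, Huang, NJ, O'Regan, D: Well-posedness for generalized quasi-variational inclusion problems and for optimization problems with constraints. J Global Optim **55**, 189–208 (2013)
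8. Chen, JW, Liou, YC: Systems of parametric strong quasi-equilibrium problems: existence and well-posedness aspects. Taiwanese J Math **18**, 337–355 (2014)
9. Anh, LQ, Hien, DV: On well-posedness for parametric vector quasiequilibrium problems with moving cones. Appl Math **61**, 651–668 (2016)
10. Xu, YP, Wang, SH, Li, QY, Lu, BY: Well-posedness for bilevel vector equilibrium problems with variable domination structures. Open Math **21**, 20220567 (2023)
11. Tanaka, Y: Products of sequential spaces. Proc Amer Math Soc **54**, 371–375 (1976)
12. Mynard, F: More on strongly sequential spaces. Comment Math Univ Carolin **43**, 525–530 (2002)
13. Chen, X, Cheng, L: On countable determination of the Kuratowski measure of noncompactness. arXiv:2101.11481 (2021)
14. Schlüchtermann, G, Wheeler, RF: The Mackey dual of a Banach space. Note Mat **11**, 273–287 (1991)
15. Gabriyelyan, S, Kąkol, J, Plebanek, G: The Ascoli property for function spaces and the weak topology of Banach and Fréchet spaces. Studia Math **233**, 119–139 (2016)
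16. Michael, E: A quintuple quotient quest. Gen Topology Appl **2**, 91–138 (1972)
17. de Bruijn, NG, Erdős, P: A colour problem for infinite graphs and a problem in the theory of relations. Indag Math **13**, 369–373 (1951)
18. Rosenthal, HP: A characterization of Banach spaces containing $\ell^1$. Proc Nat Acad Sci USA **71**, 2411–2413 (1974)
19. Rosenthal, HP: Point-wise compact subsets of the first Baire class. Amer J Math **99**, 362–378 (1977)
20. Pol, R: Note on pointwise convergence of sequences of analytic sets. Mathematika **36**, 290–300 (1989). See also Avilés, A, Todorcevic, S: Compact spaces of the first Baire class that have open finite degree. arXiv:1512.08363, Theorem 7
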